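# Multi-Label Learning with Minimax Optimal Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the latent variable model for multi-label text in which one of $K$ hidden states generates the $m$ words and $\ell$ labels of a document. Let $\sigma$ be the $K$th eigenvalue of the word co-occurrence matrix. Dasgupta's guarantee for this model requires order $K^2\sigma^{-5}$ documents and bounds the error of the label distributions by $\sigma^{-7/2}N^{-1/2}$. We give a polynomial-time method of moments that needs $\pi_{\min}^{-1}+(m\sigma)^{-3}$ documents and has label error $(\pi_{\min}^{-1/2}+(m\sigma)^{-1})(N\ell)^{-1/2}$, up to logarithms, with corresponding bounds for the word distributions and the weights. We also prove matching lower bounds. Once the failure probability is at most $1/K$, all three error bounds are minimax optimal up to absolute constants, for every $m\ge3$ and $\ell\ge1$.

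## 1 Introduction

Dasgupta [1] predicts labels by fitting a mixture with weights $\pi_k$, word distributions $\mu_k$ and label distributions $\gamma_k$. The main theorem of [1] bounds the errors of these parameters in terms of $\sigma=\sigma_K(M_2)$, where $M_2=\sum_k\pi_k\mu_k\mu_k^\top$. We determine the best possible bounds in terms of $\sigma$, the smallest weight, and the numbers of words and labels per document.

Spectral estimation of such mixtures was developed in [2, 3, 4]. For example, the error bound of [3] has order $K^3\pi_{\min}^{-2}\sigma_K(O)^{-3}N^{-1/2}$, where $O=[\mu_1|\dots|\mu_K]$. The power method of [4] tolerates relative noise of order $1/K$, which [5, 6] raised to a constant in an unfolding norm. These results do not exploit long documents. Ruffini et al. [7] use all the words, but the leading term of their moment error does not decrease with $m$. Wei and Nguyen [8] show that components benefit from longer sequences, with constants that depend on the true model.

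Sharp dependence on the separation of components is known for mixtures of fixed order [9, 10], and for Dirichlet admixtures with fixed $K$ and vocabulary [11]. Other optimal rates assume anchor words [12] or concern the probability tensor instead of its factors [13]. We know of no earlier bound that is sharp jointly in $N,m,\ell,\sigma$ and uniform in $K$ and the vocabulary.

The table summarizes our result, omitting constants and logarithms. Note that $\pi_k\ge\sigma$ always holds.

| | [1] | This paper, $m=3,\ \ell=1$ | This paper, all $m,\ell$ |
|---|---|---|---|
| Documents needed | $K^2\sigma^{-5}$ | $\sigma^{-3}$ | $\pi_{\min}^{-1}+\pi_{\max}(m\sigma)^{-3}$ |
| $\sqrt N\lVert\hat\mu_k-\mu_k\rVert$ | $\sigma_1(M_2)^{1/2}\sigma^{-5/2}$ | $\sigma^{-1}$ | $m^{-1/2}\big(\pi_k^{-1/2}+(m\sigma)^{-1}\big)$ |
| $\sqrt N\lVert\hat\gamma_k-\gamma_k\rVert$ | $\sigma^{-7/2}$ | $\sigma^{-1}$ | $\ell^{-1/2}\big(\pi_k^{-1/2}+(m\sigma)^{-1}\big)$ |
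| $\sqrt N\lvert\hat\pi_k-\pi_k\rvert$ | $\sigma^{-5/2}$ | $\sigma^{-3/2}$ | $\pi_k^{1/2}+(\pi_k/(m\sigma))^{3/2}$ |

The bounds printed in [1] are further divided by powers of the number of distinct words per document. We omit those factors because they cannot hold in general: Lemma 3 of [1] rescales the count vectors to unit norm without undoing the rescaling. For instance, let each of two equally likely states put mass $1/2$ on its own word and spread the rest over a very large vocabulary. The factors would give a weight error of $O(m^{-3}N^{-1/2})$, although order $N^{-1/2}$ is unavoidable even when the states are observed.

Our method uses one part of each document to decide whether it lies near a given point, and computes moments from the other parts. This preserves the exact low-rank structure and suppresses the variance caused by distant states. The resulting tensor can be arbitrarily ill conditioned, so we extract one component at a time and certify it.

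Several ingredients have precedents. Independent views and whitening come from [2, 4]. Restricting a mixture to a small region is familiar in clustering, for example [14]. Diagonalizing a random contraction is Jennrich's idea [15], and our way of iterating it follows the rule for repeated quantum measurement [16].

## 2 Latent Variable Model

### 2.1 Generative Model

There are $D$ words, $L$ labels and $K\ge2$ states. Each of $N$ independent documents draws a state $h\sim\pi$. Given $h$, it draws $m\ge3$ words from $\mu_h$ and $\ell\ge1$ labels from $\gamma_h$, all independently. Longer documents can be truncated.

We assume $\sigma_K(M_2)\ge\sigma>0$. The algorithm knows $K$, but not $\sigma$ or $\pi_{\min}$. No rank condition on $Q=[\gamma_1|\dots|\gamma_K]$ is needed. Vector norms are Euclidean, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants.

### 2.2 Moment Formulation

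Put $n=\max(1,\lfloor m/4\rfloor)$ and $r=\max(1,\lfloor \ell/2\rfloor)$, so that $n\ge m/7$ and $r\ge\ell/3$. Define
$$s=n\sigma,\qquad x_k=\sqrt n\,\mu_k,\qquad z_k=(\sqrt n\,\mu_k,\sqrt r\,\gamma_k).$$

From a document, take four disjoint blocks of $n$ words, and let $X^{(0)},\dots,X^{(3)}$ be their count vectors divided by $\sqrt n$. Take two disjoint blocks of $r$ labels, and let $Y^{(0)},Y^{(3)}$ be their count vectors divided by $\sqrt r$. Set
$$G=(X^{(0)},Y^{(0)}),\qquad G'=Z=(X^{(3)},Y^{(3)}).$$
If $m=3$, omit $X^{(0)}$ and replace the word parts of $G$ and $G'$ by zero. If $\ell=1$, omit $Y^{(0)}$ and replace their label parts by zero. The vector $Z$ is never altered. In all cases, given $h$, the four objects $G$, $X^{(1)}$, $X^{(2)}$, $(Z,G')$ are independent, and $G'$ has the law of $G$.

Fix a *centre* $c\in\mathbb R^{D+L}$, with word part $c_x$. Define
$$I_c(G)=\mathbf 1\{\|G-c\|\le6\},\qquad w_j=\mathbb E[I_c(G)\mid h=j],\qquad p_j=\pi_jw_j,$$
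$$\theta_j=(1,\ x_j-c_x),\qquad \psi_j=(1,\ z_j-c,\ w_j).$$
The observable tensor
$$\Xi=I_c(G)\,(1,X^{(1)}-c_x)\otimes(1,X^{(2)}-c_x)\otimes(1,Z-c,I_c(G'))$$
has expectation
$$T=\sum_{j=1}^Kp_j\,\theta_j\otimes\theta_j\otimes\psi_j. \tag{1}$$
The last coordinate of $\psi_j$ will let us pass from $p_j$ back to $\pi_j$.

Write $d=D+1$, and let $e_0$ be the first basis vector. Put $T_2=T(\cdot,\cdot,e_0)=\sum_jp_j\theta_j\theta_j^\top$, and let $T_3=\sum_jp_j\theta_j^{\otimes3}$ be the leading $d\times d\times d$ block of $T$.

### 2.3 Parameter Extraction

Suppose we have an estimate $\hat T$ and an error bound $\varepsilon$. Assume that $\hat T$ is symmetric in its first two modes and that $\hat T_3$ is fully symmetric. We look for slices of $\hat T$ that are close to rank one.

A *pair* $(f,\psi)$ consists of $f\in\mathbb R^d$ and a vector $\psi=(1,z-c,w)$. We call $z$ its *location* and write $\theta$ for the first $d$ coordinates of $\psi$. Its *score* $\tau$ is defined by
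$$F=\|f\|+\varepsilon^{-1}\|\hat T(f,\cdot,\cdot)-\theta\psi^\top\|_F,\qquad \tau=\langle f,\theta\rangle/F^2 .$$
The pair is *admissible* if $\|z-c\|\le3$, $|w-1|\le1/4$ and $\tau\ge10\varepsilon$.

The following procedure uses small absolute constants $\kappa,\rho$, fixed in Appendix B, and a confidence parameter $t\ge1$.

**Search$(\hat T,\varepsilon,t)$.** Carry out these steps for all powers of two $\bar p,\bar\tau\in[1/(64N),1]$, and return the admissible pairs produced.

1. *Whiten.* Set
$$W=\big(\hat T_2+(\varepsilon+\kappa\bar\tau)I\big)^{-1/2},\qquad S=\sqrt{\bar p}\,\hat T_3(W,W,W),\qquad \zeta=\frac{4\varepsilon}{\sqrt\kappa\,\bar\tau}.$$
Skip this choice of $\bar p,\bar\tau$ if the matrix is not positive definite. Write $S(g)=S(g,\cdot,\cdot)$.

2. *Walk.* Start at a uniformly random basis vector $y\in\mathbb R^d$ and repeat the following $\lceil\log_2d\rceil$ times.
   - Draw $g\sim\mathcal N(0,I)$.
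   - Choose an eigenpair $(\lambda_i,v_i)$ of $S(g)$ with probability $\langle v_i,y\rangle^2$, and draw $o$ uniformly from $[\lambda_i-\rho,\lambda_i+\rho]$.
   - Project $y$ on the eigenvectors with eigenvalues in $[o-\rho,o+\rho]$, and normalize it.

   Run $\lceil8d^3t\rceil$ independent walks, and record every iterate with both signs.

3. *Refine.* Define $M_\psi(y)=W\big[\hat T(Wy,\cdot,\cdot)-(\hat T_2Wy)\psi^\top\big]$. For each recorded vector $u_0$, start at $\psi=e_0$ and repeat the following $\lceil\log_2N\rceil$ times. Minimize $\|M_\psi(y)-u_0\phi^\top\|_F$ over all $\phi$ and all $y$ with $\|y-u_0\|\le1/20$, and replace $\psi$ by $\psi+\phi$. Call the result $\bar\psi$, with leading part $\bar\theta$.

4. *Certify.* Produce the pair that minimizes
$$\|f\|+\varepsilon^{-1}\big\|\hat T(f,\cdot,\cdot)-(\bar\theta\psi^\top+\theta\bar\psi^\top-\bar\theta\bar\psi^\top)\big\|_F$$
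subject to $\|\psi-\bar\psi\|\le5\zeta$.

In step 3 the first column of $M_\psi(y)$ vanishes, so the first coordinate of $\psi$ remains 1.

## 3 Moment Estimation

Given a centre, $N'=\lfloor N/3\rfloor$ documents and $t\ge1$, we estimate $T$ by a median of means [17]. Divide the documents into $\lceil8t\rceil$ equal groups, discarding any remainder, and average $\Xi$ in each group. Choose the average that is the centre of the smallest Frobenius ball containing more than half of the averages. Project it orthogonally on the tensors with the symmetries required in Section 2.3. This gives $\hat T$.

Let $\hat U$ be the empirical mean of $e^{-\|G-c\|^2/8}$, and set
$$\varepsilon=C_0\sqrt{(\hat U+t/N')\,t/N'}.$$
The absolute constants $C_0\ge1$ and $C_1$ are those of Lemmas 6 and 3.

**Algorithm 1: Local Method of Moments.** Split the corpus into three parts of size $N'$. Put $t_1=\log(12N/\delta)$ and $t_2=\log(12K/\delta)$.

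1. Use the vector $G$ of each document in the first part as a centre.
2. For each centre, compute $(\hat T,\varepsilon)$ from the second part and run Search, both with $t=t_1$. Pool the returned pairs.
3. Go through the powers of two $\bar s\in[1/(2N),1]$ in increasing order.
   - Give each pair the radius $R=C_1\varepsilon/\sqrt{\tau\min(\tau,\bar s)}$, using the $\varepsilon$ of its centre.
   - Scan the pairs with $R\le1$ by increasing radius. Accept a pair if $\|z-z'\|>10(R+R')$ for every pair already accepted in this scan.
   - Stop at the first $\bar s$ for which $K$ pairs are accepted. Call their locations $c_1,\dots,c_K$.
4. For each centre $c_k$, compute $(\hat T,\varepsilon)$ from the third part and run Search, both with $t=t_2$. Among the returned pairs whose location is nearer to $c_k$ than to any other $c_j$, select one with the largest score.
5. From that pair, output $(\sqrt n\,\hat\mu_k,\sqrt r\,\hat\gamma_k)=z$ and $\hat\pi_k=1/(w\langle f,\theta\rangle)$.

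The algorithm reports failure if a required choice does not exist. Projecting $\hat\mu_k$ and $\hat\gamma_k$ on the probability simplex can only reduce their errors.

We work in exact real arithmetic. The algorithm uses $ND^3\operatorname{polylog}(ND/\delta)$ eigendecompositions and second-order cone programs, each of size polynomial in $D+L$.

## 4 Convergence Bound on Parameters

Define
$$\Lambda_k=\exp\Big(-\frac{m\sigma}{1000\,\pi_k}\Big),\qquad A_k=\frac1{\sqrt{\pi_k}}+\frac{\Lambda_k}{m\sigma},\qquad B_k=\frac1{\sqrt{\pi_k}}+\frac{\sqrt{\pi_k}\,\Lambda_k}{(m\sigma)^{3/2}}. \tag{2}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1/2)$ and*
$$N\ge C\max_kB_k^2\,\log(N/\delta).$$
*With probability at least $1-\delta$, the outputs of Algorithm 1 can be numbered so that, for all $k$,*
$$\|\hat\mu_k-\mu_k\|\le CA_k\sqrt{\frac{\log(K/\delta)}{Nm}},\qquad \|\hat\gamma_k-\gamma_k\|\le CA_k\sqrt{\frac{\log(K/\delta)}{N\ell}},$$
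$$|\hat\pi_k-\pi_k|\le C\pi_kB_k\sqrt{\frac{\log(K/\delta)}{N}}.$$

If $m\sigma\ge1000\,\pi_k\log(2/\pi_k)$, then $A_k\asymp B_k\asymp\pi_k^{-1/2}$. The rates for state $k$ are then the worst-case rates of an estimator that observes the hidden states.

For the converse, let $\mathcal M(\sigma,\omega)$ be the class of models with $\sigma_K(M_2)\ge\sigma$, $\pi_{\min}\ge\omega$ and, as in [1], $Q$ of full rank. The *error* in a family of parameters is the largest of its $K$ errors under the best numbering.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $D,L\ge K$, $\delta\le1/20$, $C\sigma\le\omega\le1/(8K)$ and $\omega\le p\le1/16$. Put $t=\log(1/\delta)$. Define $A,B$ by (2), with $p$ in place of $\pi_k$ and $\mathbf 1\{Cm\sigma\le p\}$ in place of $\Lambda_k$.*

*(a) Suppose $N\ge B^2t$. For every estimator and each of the families $\mu,\gamma,\pi$, there is a model in $\mathcal M(\sigma,\omega)$ with $\pi_1\in[p,2p]$ under which, with probability greater than $\delta$, the error is at least, respectively,*
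$$\frac AC\sqrt{\frac t{Nm}},\qquad \frac AC\sqrt{\frac t{N\ell}},\qquad \frac{pB}C\sqrt{\frac tN}.$$

*(b) If $N\le B^2t/C$, no estimator finds all weights within a factor $1.1$ with probability $1-\delta$ throughout $\mathcal M(\sigma,\omega)$.*

Taking $p=\omega$ and $p=1/16$ gives the minimax rates.

**Corollary 3.** *Let $D,L\ge K$, $C\sigma\le\omega\le1/(8K)$, $\delta\le\min(1/K,1/20)$ and $t=\log(1/\delta)$. Suppose $N\ge C(\omega^{-1}+(m\sigma)^{-3})\log(N/\delta)$. Up to absolute constants, the smallest errors in $\mu,\gamma,\pi$ attainable with probability $1-\delta$ throughout $\mathcal M(\sigma,\omega)$ are*
$$\Big(\frac1{\sqrt\omega}+\frac1{m\sigma}\Big)\sqrt{\frac t{Nm}},\qquad \Big(\frac1{\sqrt\omega}+\frac1{m\sigma}\Big)\sqrt{\frac t{N\ell}},\qquad \Big(1+\frac1{(m\sigma)^{3/2}}\Big)\sqrt{\frac tN}.$$
*Moreover, order $(\omega^{-1}+(m\sigma)^{-3})t$ documents are necessary to find the weights within a factor $1.1$.*

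Appendices A–D prove Theorem 1, and Appendix E proves Theorem 2.

## 5 Conclusion

Conditioning affects the minimax rates through the product $m\sigma$. The sample requirement falls as $m^{-3}$ until it reaches the cost of seeing the rarest state, and local moments of order three attain it at every document length.

Some gaps remain. The sample requirement has $\log(N/\delta)$ where the lower bound has $\log(1/\delta)$. At constant confidence, the error bounds differ by a factor $\sqrt{\log K}$. The lower bounds use unequal weights, so a better dependence on $K$ may be possible when all weights are close to $1/K$. Finally, the algorithm is much slower than that of [1], and we make no empirical claim for it.

## A Vector Norms

Throughout the appendices, put
$$\Delta_j=\|z_j-c\|,\qquad \tau_k=\min(\pi_k,s),\qquad \beta_k=\sqrt{\pi_k/\tau_k}=\max\big(1,\sqrt{\pi_k/s}\big).$$

**Lemma 1.** *For all real $a_1,\dots,a_K$,*
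$$\Big\|\sum_ja_jx_j\Big\|^2\ge s\sum_ja_j^2/\pi_j. \tag{3}$$
*In particular, $\|z_j-z_k\|\ge\sqrt{s/\pi_k}\ge1/\beta_k$ for $j\ne k$. If $\Delta_k\le2$, there is a vector $b_k$ with $\langle b_k,\theta_j\rangle=\mathbf 1\{j=k\}$ for all $j$ and $\|b_k\|\le4\beta_k$.*

*Proof.* The matrix with columns $\sqrt{\pi_j}x_j$ has smallest singular value at least $\sqrt s$, which is (3). Hence the inverse Gram matrix of the $x_j$ is at most $\operatorname{diag}(\pi)/s$. The dual basis vector $x_k^*$ in their span therefore has $\|x_k^*\|^2\le\pi_k/s$. Take $b_k=(\langle x_k^*,c_x\rangle,x_k^*)$, and use $|\langle x_k^*,c_x\rangle|\le1+2\|x_k^*\|$. ∎

**Lemma 2.** *Given $h=j$, let $\xi$ be any of $X^{(1)}-x_j$, $X^{(2)}-x_j$, $Z-z_j$, $G-z_j$. Then $\mathbb E\|\xi\|^2\le2$ and $\mathbb P(\|\xi\|>\sqrt2+u)\le2e^{-u^2/2}$ for $u\ge0$. Consequently,*
$$\Delta_j\le2\Rightarrow w_j\ge\tfrac78,\qquad w_j\ge\tfrac12\Rightarrow\Delta_j\le8,\qquad w_j(1+\Delta_j)^6\lesssim e^{-\Delta_j^2/4}.$$

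*Proof.* A centred word block has expected squared norm $1-\|\mu_j\|^2\le1$. Changing one word changes its norm by at most $\sqrt{2/n}$. By McDiarmid's inequality, the norm exceeds $1+u$ with probability at most $e^{-u^2}$. The same holds for labels. A part that was replaced by zero has deviation at most 1, because then $n=1$ or $r=1$.

Combining the two parts gives the first assertions. Markov's inequality gives the two implications. The last bound follows from $w_j\le\mathbb P(\|G-z_j\|\ge\Delta_j-6\mid h=j)$. ∎

## B Tensor Norms

In this appendix the centre is fixed and $\|\hat T-T\|_F\le\varepsilon$. For any pair, the residual $H=T(f,\cdot,\cdot)-\theta\psi^\top$ satisfies $\|H\|_F\le\varepsilon F$. Also $\|f\|\le F$.

If $\Delta_k\le2$, then $b_k^\top He_0=p_k\langle f,\theta_k\rangle-\langle b_k,\theta\rangle$. It follows that
$$|p_k\langle f,\theta\rangle-1|\le4\beta_k\varepsilon F+(4\beta_k+p_kF)\|\psi-\psi_k\|. \tag{4}$$

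We first show that every admissible pair is close to a true state.

**Lemma 3.** *There is an absolute constant $C_1$ such that every admissible pair satisfies*
$$\min_j\|\psi-\psi_j\|\le\frac{C_1\varepsilon}{\sqrt{\tau\min(\tau,s)}}.$$

*Proof.* Write $\lambda=\langle f,\theta\rangle=\tau F^2$, $f_j=\langle f,\theta_j\rangle$, $q_j=p_jf_j$ and $\phi_j=\psi_j-\psi$. We have
$$\Big\|\sum_jp_jf_j^2\psi_j-\lambda\psi\Big\|=\|f^\top H\|\le\varepsilon F^2\le\lambda/10 .$$
The first and last coordinates give
$$\sum_jp_jf_j^2\le1.1\lambda,\qquad \sum_jq_j^2/\pi_j=\sum_jp_jf_j^2w_j\ge0.65\lambda. \tag{5}$$
Thus some state $i$ has $w_i\ge1/2$, and so $\Delta_i\le8$.

The matrix $H-(He_0)\psi^\top=\sum_jq_j\theta_j\phi_j^\top$ has Frobenius norm $\lesssim\varepsilon F$. Its first row is $\bar\phi^\top$, where $\bar\phi=\sum_jq_j\phi_j$. Subtracting $(x_i-c_x)\bar\phi^\top$ from its remaining rows leaves
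$$\sum_jx_j\big(q_j\phi_j-\mathbf 1\{j=i\}\bar\phi\big)^\top,$$
which also has norm $\lesssim\varepsilon F$. Applying (3) to each column gives
$$\sum_j\frac{\|q_j\phi_j-\mathbf 1\{j=i\}\bar\phi\|^2}{\pi_j}\lesssim\frac{\varepsilon^2F^2}s. \tag{6}$$

If $\sum_{j\ne i}q_j^2/\pi_j\ge\lambda/4$, then (6) gives $\min_j\|\phi_j\|^2\lesssim\varepsilon^2/(\tau s)$.

Otherwise (5) gives $q_i^2/\pi_i\ge\lambda/4$. Since $\Delta_i\le8$, we have $|q_i|\lesssim\pi_iF$, and hence $\pi_i\gtrsim\tau$. The term $j=i$ of (6), together with $\|\bar\phi\|\lesssim\varepsilon F$, now gives $\lambda\|\phi_i\|^2\lesssim\varepsilon^2F^2(1/s+1/\tau)$. Dividing by $\lambda=\tau F^2$ finishes the proof. ∎

The next lemma analyses the walk. It assumes only that one slice of the tensor is nearly rank one.

**Lemma 4.** *There are absolute constants $\rho,\nu>0$ with the following property. Let $S$ be a symmetric tensor on $\mathbb R^d$, $d\ge2$. Suppose $\|S(\hat u)-a\hat u\hat u^\top\|_F\le\nu$ for a unit vector $\hat u$ and some $a\in[1/2,1]$. With probability at least $1/(8d^3)$, some iterate of one walk is within $1/50$ of $\hat u$ or $-\hat u$.*

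*Proof.* Put $\eta=1/200$, $E=S(\hat u)-a\hat u\hat u^\top$ and $P_\perp=I-\hat u\hat u^\top$. Decompose $g=\xi\hat u+g'$ with $g'\perp\hat u$. Let $P$ be the spectral projector of $S(g)$ for the interval $[o-\rho,o+\rho]$.

Consider a reference law $\mathbb Q$ under which $g$ is standard Gaussian and $o$ is uniform on $[a\xi-\rho/2,a\xi+\rho/2]$. We first show that
$$\mathbb E_{\mathbb Q}\|(P-\hat u\hat u^\top)y\|^2\le\eta^2\|y\|^2\quad\text{for every fixed }y. \tag{7}$$

By symmetry, $S(g)\hat u=S(\hat u)g=a\xi\hat u+Eg$. Eigenvalues outside the interval are at least $\rho/2$ away from $a\xi$. Therefore $\|(I-P)\hat u\|\le2\|Eg\|/\rho$, whose $L^2$ norm is at most $2\nu/\rho$.

Now let $y\perp\hat u$ be a unit vector, and put $S^\circ=a\xi\hat u\hat u^\top+P_\perp S(g')P_\perp$. Since $S(g')\hat u=Eg'$,
$$\|S(g)-S^\circ\|_{\rm op}\le|\xi|\nu+2\|Eg'\|,$$
and the right side has $L^2$ norm at most $3\nu$. Let $\Gamma$ and $\Gamma^\circ$ be the resolvents of $S(g)$ and $S^\circ$ at $a\xi+\mathrm i\rho$. Both have norm at most $1/\rho$. Eigenvalues inside the interval are within $2\rho$ of this point, so
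$$\|Py\|\le2\rho\|\Gamma y\|\le2\rho\|\Gamma^\circ y\|+2\|S(g)-S^\circ\|_{\rm op}/\rho .$$
On $\hat u^\perp$, the eigenpairs of $S^\circ$ depend only on $g'$. The variable $a\xi$ is independent of $g'$ and has density at most 1. Hence
$$\mathbb E\|\Gamma^\circ y\|^2\le\int_{\mathbb R}\frac{dx}{x^2+\rho^2}\le\frac4\rho .$$
Combining the two directions bounds the $L^2$ norm in (7) by $(4\sqrt\rho+8\nu/\rho)\|y\|$. Choosing $\rho$ and then $\nu$ small proves (7).

Let $J=\lceil\log_2d\rceil$. Draw $P_1,\dots,P_J$ independently under $\mathbb Q$, and let $y_0$ be the random starting vector. Put $\tilde y_i=P_i\cdots P_1y_0$ and $q_i=\mathbb E_{\mathbb Q}\|\tilde y_i\|^2$. By (7), the symmetric matrix $\bar P=\mathbb E_{\mathbb Q}P$ has an eigenvalue at least $1-\eta$. Jensen's inequality gives
$$q_i\ge\|\bar P^{\,i}\|_F^2/d\ge(1-\eta)^{2i}/d .$$
Since $q_0=1$ and $q_J>3^{-J}$, there is an $i\le J$ with $q_i\ge q_{i-1}/3$. For this $i$, (7) gives
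$$\mathbb E_{\mathbb Q}\|P_\perp\tilde y_i\|^2\le\eta^2q_{i-1}\le3\eta^2q_i.$$
So the event $\mathcal E=\{\|P_\perp\tilde y_i\|^2\le6\eta^2\|\tilde y_i\|^2\}$ satisfies $\mathbb E_{\mathbb Q}[\|\tilde y_i\|^2\mathbf 1_{\mathcal E}]\ge q_i/2$.

In the actual walk, the density of $o$ given $g$ and the current iterate $y$ is $\|Py\|^2/(2\rho)$. Under $\mathbb Q$ it is $1/\rho$ on its support. On that support, the density ratio for the first $i$ steps telescopes to $2^{-i}\|\tilde y_i\|^2$. Therefore
$$\mathbb P(\mathcal E)\ge2^{-i}q_i/2\ge4^{-J}/(2d)\ge1/(8d^3).$$
On $\mathcal E$, the $i$th iterate is within $\sqrt{12}\,\eta<1/50$ of $\pm\hat u$. ∎

**Lemma 5.** *There are absolute constants $\kappa,\alpha_0\in(0,1)$ with the following property. Suppose $\varepsilon\ge1/N$, $\Delta_k\le2$ and $\alpha:=\varepsilon\beta_k/\tau_k\le\alpha_0$. With probability at least $1-e^{-t}$, Search returns a pair with*
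$$\tau\gtrsim\tau_k,\qquad\|\psi-\psi_k\|\lesssim\varepsilon/\tau_k .$$

*Proof.* We have $\tau_k\ge1/N$ and $p_k\ge7\pi_k/8$. So the grid contains $\bar p\in(p_k/2,p_k]$ and $\bar\tau\in(\tau_k/64,\tau_k/32]$. Fix these values and put $b=b_k/\sqrt{p_k}$. Then
$$\|b\|^2\le1/\bar\tau,\qquad b^\top T_2b=1,\qquad \varepsilon/\bar\tau\lesssim\alpha,\qquad \varepsilon\sqrt{\bar p}/\bar\tau^{3/2}\lesssim\alpha .$$

*Steps 1 and 2.* In this part the implied constants do not depend on $\kappa$. Define
$$u=W^{-1}b,\qquad \hat u=u/\|u\|,\qquad v=WT_2b=\sqrt{p_k}\,W\theta_k,\qquad \hat v=W\hat T_2b .$$
Since $W^{-2}\succeq T_2+\kappa\bar\tau I$, we have $\|v\|\le1$ and $\|W\|_{\rm op}^2\le1/(\kappa\bar\tau)$. Also $\langle u,v\rangle=1$. If $\alpha_0$ is small relative to $\kappa$, then
$$1\le\|u\|^2\le1+2\varepsilon/\bar\tau+\kappa\le1+3\kappa .$$
It follows that $\|u-v\|^2\le3\kappa$ and $\|u-\hat u\|\le2\kappa$. Moreover, $\|\hat v-v\|\lesssim\alpha/\sqrt\kappa$.

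Put $a=\sqrt{\bar p/p_k}$. Since $T_3(b,\cdot,\cdot)=\sqrt{p_k}\,\theta_k\theta_k^\top$, we have $\|S(u)-avv^\top\|_F\lesssim\alpha/\kappa$. Hence
$$\|S(\hat u)-a\hat u\hat u^\top\|_F\lesssim\sqrt\kappa+\alpha/\kappa .$$
Fix $\kappa$ small, and then take $\alpha_0$ small. By Lemma 4, with probability at least $1-e^{-t}$ some recorded unit vector $u_0$ is within $1/20$ of both $u$ and $\hat v$. We follow this $u_0$.

*Step 3.* We have $T(b,\cdot,\cdot)=(T_2b)\psi_k^\top$ and $\|\psi_k\|\le\sqrt6$. Therefore $\|M_{\psi_k}(u)\|_F\le\zeta$. For the current $\psi$, write $\phi^*=\psi_k-\psi$. Then
$$M_\psi(u)=\hat v\,\phi^{*\top}+M_{\psi_k}(u).$$
So $(u,\phi^*)$ is feasible, with objective at most $\|\phi^*\|/20+\zeta$.

Let $(y,\phi)$ be a minimizer. Multiply its residual on the left by $u^\top$, and use the symmetry $u^\top M_\psi(y)=y^\top M_\psi(u)$. This gives
$$\|\langle y,\hat v\rangle\phi^*-\langle u,u_0\rangle\phi\|\le1.05\big(\|\phi^*\|/20+2\zeta\big).$$
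Since $|\langle y,\hat v\rangle-1|\le0.1025$ and $|\langle u,u_0\rangle-1|\le0.05$, we obtain $\|\phi^*-\phi\|\le\|\phi^*\|/4+3\zeta$. The initial error is at most $\sqrt5$, and $\zeta\ge4/N$. Hence $\|\bar\psi-\psi_k\|\le5\zeta$.

*Step 4.* On the feasible set, the linearized product differs from $\theta\psi^\top$ by at most $25\zeta^2$ in Frobenius norm. The pair $(b_k/p_k,\psi_k)$ is feasible, and $T(b_k/p_k,\cdot,\cdot)=\theta_k\psi_k^\top$. The minimizer therefore satisfies $\|\psi-\psi_k\|\le10\zeta\lesssim\varepsilon/\tau_k$ and
$$F\le2\|b_k\|/p_k+50\zeta^2/\varepsilon\lesssim\beta_k/\pi_k ,$$
where we used $\varepsilon/\tau_k^2=\alpha\beta_k/\pi_k$.

By (4), $|p_k\langle f,\theta\rangle-1|\lesssim\alpha$. For small $\alpha_0$ this gives $\tau\gtrsim\pi_k/\beta_k^2=\tau_k$. Finally, $\Delta_k\le2$, $w_k\in[7/8,1]$ and $\varepsilon\le\alpha\tau_k$, so the pair is admissible when $\alpha_0$ is small. ∎

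## C Tail Inequality

**Lemma 6.** *Fix a centre, and let $1\le t\le N'/20$. For a large absolute constant $C_0$, the following hold with probability at least $1-3e^{-t}$. First, $\|\hat T-T\|_F\le\varepsilon$. Second, for every $k$ with $\Delta_k\le2$ and $t\le N\pi_k$,*
$$\varepsilon/\tau_k\lesssim A_k\sqrt{t/N},\qquad \varepsilon\beta_k/\tau_k\lesssim B_k\sqrt{t/N}. \tag{8}$$

*Proof.* Let $U=\mathbb Ee^{-\|G-c\|^2/8}$. With $\xi=G-z_h$,
$$\Delta_h^2/2-\|\xi\|^2\le\|G-c\|^2\le2\Delta_h^2+2\|\xi\|^2 .$$
Lemma 2 and Jensen's inequality then give
$$\sum_j\pi_je^{-\Delta_j^2/4}\lesssim U\lesssim\sum_j\pi_je^{-\Delta_j^2/16}. \tag{9}$$
By conditional independence and Lemma 2,
$$\mathbb E\|\Xi\|_F^2\lesssim\sum_j\pi_jw_j(1+\Delta_j)^6\lesssim U .$$

By Chebyshev's inequality, each group average is within some $R_0\lesssim\sqrt{Ut/N'}$ of $T$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages are this close, except with probability $e^{-t}$. The chosen ball then has radius at most $2R_0$ and contains one of these averages. So its centre is within $3R_0$ of $T$. The projection does not increase this distance.

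The Chernoff bounds for variables in $[0,1]$ give $\hat U+t/N'\asymp U+t/N'$, except with probability $2e^{-t}$. This proves the first claim.

If $\Delta_k\le2$, Lemma 1 gives $\Delta_j^2\ge s/(2\pi_k)-4$ for $j\ne k$. By (9) and $t\le N\pi_k$,
$$\varepsilon\lesssim\big(\sqrt{\pi_k}+e^{-s/(64\pi_k)}\big)\sqrt{t/N}.$$
If $s<\pi_k$, then $\tau_k=s$, $\beta_k=\sqrt{\pi_k/s}$ and $\Lambda_k\asymp1$, so (8) follows. If $s\ge\pi_k$, then $\tau_k=\pi_k$ and $\beta_k=1$. In that case (8) follows from
$$e^{-s/(64\pi_k)}\le\Lambda_k\,e^{-s/(128\pi_k)}\lesssim\Lambda_k(\pi_k/s)^{3/2}\le\Lambda_k\pi_k/s. \qquad∎$$

## D Completing the Proof

We now prove Theorem 1. For large $C$, its hypothesis gives $K\le N$, $t_2\le t_1\le N'/20$ and $t_1\le N\pi_{\min}$. It also makes each $B_k\sqrt{t_1/N}$ smaller than any prescribed absolute constant. By definition, $\varepsilon\ge1/N$.

Put $\varrho_k=1/(100\beta_k)$. By Lemma 1,
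$$\|z_j-z_k\|\ge100\varrho_k\qquad(j\ne k). \tag{10}$$

**Finding all states.** A document of the first part has $\|G-z_k\|\le2$ with probability at least $\pi_k/2$. So every state has such a centre, except with probability $Ke^{-N'\pi_{\min}/2}\le\delta/3$. Fix one such centre for each state.

Apply Lemma 6 to all centres, and Lemma 5 to the $K$ fixed ones. The total failure probability is at most $(3N'+K)e^{-t_1}\le\delta/3$. Assume that no failure occurs.

Let $s^*$ be the largest power of two not exceeding $\min(s,1)$. It belongs to the grid, because $s\ge\tau_k\ge1/N$. For every $\bar s\le s^*$, Lemma 3 assigns to each pair a state $j$ with $\|z-z_j\|\le R$. By the acceptance rule, accepted pairs have distinct states.

At $\bar s=s^*$, the pair that Lemma 5 supplies for state $k$ has radius $\lesssim\varepsilon/\tau_k$. By (8), both its radius and its distance from $z_k$ are at most $\varrho_k$. Either it is accepted, or it lies within $20\varrho_k$ of an accepted pair of radius at most $\varrho_k$. In both cases some accepted pair has its state within $22\varrho_k$ of $z_k$. By (10), that state is $k$. Thus exactly $K$ pairs are accepted at $s^*$.

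The algorithm therefore stops at some $\bar s\le s^*$. After renumbering, the accepted radii satisfy
$$\|c_k-z_k\|\le R_k\le1,\qquad\|z_j-z_k\|\ge9(R_j+R_k)\quad(j\ne k). \tag{11}$$

**Words and labels.** Condition on everything so far, and apply Lemmas 6 and 5 to the third part at each $c_k$. The total failure probability is at most $4Ke^{-t_2}=\delta/3$. Assume again that no failure occurs, and fix $k$.

By (10) and (11), for each $j\neq k$:

- a point within $\varrho_k$ of $z_k$ is nearer to $c_k$ than to $c_j$;
- a point within $\varrho_k$ of $z_j$ is nearer to $c_j$ than to $c_k$.

By the first fact, the pair supplied by Lemma 5 is eligible for selection. So the selected pair has $\tau\gtrsim\tau_k$. By Lemma 3, its vector $\psi$ is within $O(\varepsilon/\tau_k)\le\varrho_k$ of some $\psi_j$. The second fact forces $j=k$. Hence
$$\|\psi-\psi_k\|\lesssim\varepsilon/\tau_k\lesssim A_k\sqrt{t_2/N}.$$
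Dividing the word part by $\sqrt n$ and the label part by $\sqrt r$ proves the first two bounds.

**Weights.** For the selected pair, put $\chi=p_k\langle f,\theta\rangle>0$ and $\alpha=\varepsilon\beta_k/\tau_k$. Then
$$F^2=\chi/(p_k\tau)\lesssim\chi\beta_k^2/\pi_k^2 .$$
Inequality (4) gives $|\chi-1|\lesssim\alpha(1+\sqrt\chi)$. Since $\alpha$ is small, $|\chi-1|\lesssim\alpha$. We also have $|w-w_k|\lesssim\alpha$ and $w_k\ge7/8$. Therefore
$$\Big|\frac{\hat\pi_k}{\pi_k}-1\Big|=\Big|\frac{w_k}{w\chi}-1\Big|\lesssim\alpha\lesssim B_k\sqrt{t_2/N}.$$
This is the third bound of Theorem 1. ∎

## E Lower Bound

We prove Theorem 2 by testing between two models. The Bretagnolle–Huber inequality [18] states that every test between laws $P$ and $P'$ errs under one of them with probability at least $\frac14e^{-\mathrm{KL}(P\|P')}$. For $\delta\le1/20$, this exceeds $\delta$ whenever the divergence per document is at most $t/(2N)$.

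**Common structure.** Each state $k\ge3$ emits only word $k$ and label $k$, and has weight $1/(2(K-2))$. States 1 and 2 have total weight $\Pi$, where $\Pi=1/2$ if $K\ge3$ and $\Pi=1$ if $K=2$. They use only the first two words and labels:
$$\mu_k=(\tfrac12+\phi_k,\tfrac12-\phi_k),\qquad\gamma_k=(\tfrac12+\phi'_k,\tfrac12-\phi'_k),\qquad|\phi_k|,|\phi'_k|\le\tfrac14 .$$

Let $V$ be the variance of $\phi_h$ given $h\le2$. The leading $2\times2$ block of $M_2$ has determinant $\Pi^2V$ and trace at most $\Pi$. Its smaller eigenvalue is therefore at least $V/2$.

We use families indexed by $\eta\in[0,1]$, with $\pi_1=p(1+\eta)$, and compare $\eta$ with $0$. All weights are at least $\omega$. A member belongs to $\mathcal M(\sigma,\omega)$ if $V\ge2\sigma$ and $\phi'_1\ne\phi'_2$.

**First family.** Take
$$\phi_1=\frac18+\frac\eta{8\sqrt m},\qquad\phi'_1=\frac18+\frac\eta{8\sqrt\ell},\qquad\phi_2=\phi'_2=-\frac14 .$$
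Then $V\ge p/10\ge2\sigma$. Even if $h$ is revealed, the chain rule bounds the divergence per document by $O(p\eta^2)$. The parameters $\mu_1,\gamma_1,\pi_1$ move by amounts of order
$$\eta/\sqrt m,\qquad\eta/\sqrt\ell,\qquad p\eta. \tag{12}$$

**Second family.** This family is used when $Cm\sigma\le p$. It follows the moment-matching method of [9, 10].

Put $q=\pi_1/\Pi\le1/4$ and $u=\sqrt{(1-q)/q}$. Let $U=u$ in state 1 and $U=-1/u$ in state 2. Given $h\le2$, the variable $U$ has mean 0 and variance 1 for every $\eta$. Take
$$\phi_h=\sqrt{2\sigma}\,U,\qquad\phi'_h=\sqrt{2m\sigma/\ell}\,U .$$
Then $V=2\sigma$, and these numbers are at most $1/4$ in absolute value for large $C$. We have $u^2\asymp1/p$ and $u^2\le1/p$, and $\log u$ moves by an amount of order $\eta$. So $\mu_1,\gamma_1,\pi_1$ move by amounts of order
$$\eta\sqrt{\sigma/p},\qquad\eta\sqrt{m\sigma/(\ell p)},\qquad p\eta. \tag{13}$$

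Given $h\le2$, encode a document by signs $\chi_1,\dots,\chi_{m+\ell}$. Let $\lambda_i=2\sqrt{2\sigma}$ for words and $\lambda_i=2\sqrt{2m\sigma/\ell}$ for labels, so that $\sum_i\lambda_i^2=16m\sigma$. The density of the document with respect to uniform signs is
$$\mathbb E_U\prod_i(1+\lambda_iU\chi_i)=\sum_{j\ge0}\mathbb E[U^j]\,\Phi_j,\qquad \Phi_j=\sum_{|I|=j}\prod_{i\in I}\lambda_i\chi_i .$$
Under uniform signs the $\Phi_j$ are orthogonal, and $\mathbb E\Phi_j^2\le(16m\sigma)^j/j!$. By Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the density is at least $e^{-16m\sigma}\ge1/2$.

The moments of $U$ are
$$\mathbb E[U^j]=\frac{u^j+(-1)^ju^{2-j}}{1+u^2}.$$
They do not depend on $\eta$ for $j\le2$. For $j\ge3$, their derivative in $\log u$ is $O(ju^{j-2})$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives, per document,
$$\mathrm{KL}\lesssim\eta^2\sum_{j\ge3}j^2p^{2-j}\frac{(16m\sigma)^j}{j!}\lesssim\eta^2\,\frac{(m\sigma)^3}p .$$
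Documents with $h\ge3$ have the same law and probability in both models, so they contribute nothing.

**Numbering of states.** In both families, $\mu_1$ at $\eta=0$ is separated from every word distribution of the other model by the order stated in (12) or (13). The same holds for $\gamma_1$.

For the weights, note that $\pi_1\le1/8$, $\pi_2\ge3/8$, and all remaining weights share one value. So one of $p$ and $p(1+\eta)$ is at distance at least $p\eta/2$ from every weight of the other model. When $\eta=1$, the same argument on a logarithmic scale gives a ratio of at least $\sqrt2>1.1^2$. Renumbering therefore cannot hide any of these differences.

**Conclusion.** For (a), let $\eta$ be a small constant times $\sqrt{t/(Np)}$ in the first family, and a small constant times $\sqrt{tp/(N(m\sigma)^3)}$ in the second. These values are at most 1 because $N\ge B^2t$, and the divergence per document is at most $t/(2N)$. An estimator with error below half the separation would distinguish the two models. Substituting in (12) and (13), and taking the better family for each parameter, proves (a).

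For (b), take $\eta=1$ in the family that corresponds to the larger term of $B$. The divergence per document is $O(B^{-2})$, which is at most $t/(2N)$ when $N\le B^2t/C$. Weights accurate within a factor $1.1$ would distinguish the two models. ∎
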